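\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The number of useful queries in robust optimization\\ with information discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust combinatorial problems in which some items can be queried before a solution is chosen, and we ask how many queries can be useful. Solutions contain $p$ items, at most $\Gamma$ items fail, and at most $b$ failed items may be selected. For any feasibility set and any costs, we show that every query set has a subset of at most $4\binom{p+\Gamma-2b}{p-b}$ items with the same worst-case cost. In particular, that many queries are as good as perfect information. As a function of $p-b$ and $\Gamma-b$, the bound is best possible up to a constant factor. For spanning trees, and more generally for matroid bases, it drops to $2(p-b)(\Gamma-b)$, which is tight within a factor of two. In that case we also compute in polynomial time a query set of at most this size that attains the perfect-information value, although the value itself is NP-hard to compute.
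\end{abstract}

\section{Introduction}

Budgeted uncertainty~\cite{BS} protects a solution against all scenarios in which at most $\Gamma$ items deviate from their nominal behavior. In many applications, some items can be inspected before the solution is fixed. This is the setting of decision-dependent information discovery~\cite{VGY}. The decision maker chooses a query set $I\subseteq[n]=\{1,\dots,n\}$ from a family $\I$, learns the set $F\subseteq I$ of queried items that deviate, and picks a solution $X$ from a feasibility set $\X\subseteq 2^{[n]}$. The adversary then completes the scenario within
\[
\Delta(I,F)=\{D\subseteq[n] \mid |D|\le\Gamma,\ D\cap I=F\}.
\]
Exact algorithms for polyhedral variants of this model are given in~\cite{PGDT,OPR}. With a continuous budget, the problem is NP-complete already when two items are to be selected~\cite{CGOP}.

Chen, Goerigk and Poss~\cite{CGP} study two problems of this type for the selection feasibility set. We state them for any nonempty $\X$ whose members have $p$ items. Under \emph{objective uncertainty}, a solution costs $c_D(X)=\bar c(X)+\hat c(X\cap D)$ with $\hat c\ge0$, and the problem is
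\begin{equation}\label{OU}\tag{OU}
\min_{I\in\I}\Psi(I),\qquad
\Psi(I)=\max_{F\subseteq I,\,|F|\le\Gamma}\ \min_{X\in\X}\ \max_{D\in\Delta(I,F)}c_D(X).
\end{equation}
Under \emph{constraint uncertainty}, the costs are known, the items of $D$ fail, and the solution tolerates $b$ failures:
\begin{equation}\label{CU}\tag{CU}
\min_{I\in\I}\Phi(I),\qquad
\Phi(I)=\max_{F\subseteq I,\,|F|\le\Gamma}\ \min_{X\in\X}\{c(X)\mid |X\cap D|\le b\ \ \forall D\in\Delta(I,F)\},
\end{equation}
where $\min\emptyset=+\infty$. Queries are irrelevant to~\eqref{CU} unless
\[
s=p-b\ge1\qquad\text{and}\qquad g=\Gamma-b\ge1,
\]
which we assume throughout.

For $\I^{SEL}=\{I\mid |I|\le q\}$, the two solutions found in~\cite{CGP} have a common feature. In~\eqref{OU} with $p=1$, there are $\Gamma$ queries that do as well as querying all $n$ items. In~\eqref{CU} with $n\ge p+q$, the problem is infeasible for $q<s+g-1$, and $s+g-1$ queries do as well as querying all items~\cite[Propositions~2 and~4, Theorem~2]{CGP}. The second threshold does not depend on $n$, nor on the size of the solution once $s$ and $g$ are fixed.

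We ask whether this is peculiar to selection: \emph{how many queries can be useful for an arbitrary feasibility set?} Call $I$ \emph{irredundant} if $\Phi(J)>\Phi(I)$ for all $J\subsetneq I$, and \emph{sufficient} if $\Phi(I)$ equals the perfect-information value $\Phi([n])$. Every query set has an irredundant subset of the same value. A bound on irredundant sets therefore also bounds the smallest sufficient set. Our answers involve the numbers $N(u,v)=\binom{u+v}{u}$, which appear in the following classical result.

\begin{theorem}[\cite{Frankl,Kalai}]\label{thm:skew}
Let $|A_i|\le u$, $|D_i|\le v$ and $A_i\cap D_i=\emptyset$ for $i\in[m]$, and let $A_i\cap D_j\ne\emptyset$ for $i<j$. Then $m\le N(u,v)$.
\end{theorem}

\paragraph{Contributions and structure of the paper}
Section~\ref{sec:OU} deals briefly with~\eqref{OU}, for which known extremal results are enough: $N(p,\Gamma)-1$ queries always identify an optimal solution, and this is exact. The main results concern~\eqref{CU}. In Section~\ref{sec:CU}, we prove that irredundant sets have at most $4N(s,g)$ items, whatever $\X$, $c$, $n$ and $b$ (Theorem~\ref{thm:general}), and that only the constant can be improved. As a consequence, \eqref{CU} is polynomial for fixed $s$ and $g$ under mild assumptions on $\X$ and $\I$. In Section~\ref{sec:matroid}, we let $\X$ be the set of bases of a matroid. Irredundant sets then have at most $2sg$ items (Theorem~\ref{thm:matroid}), and $sg$ queries can be necessary. We also compute a sufficient set of at most $2sg$ items in polynomial time (Theorem~\ref{thm:algo}). Section~\ref{sec:conc} lists the gaps that remain.

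\paragraph{Additional references}
The closest earlier results correspond to $b=0$. Irredundant sets are then essentially the vertex sets of $\tau$-critical hypergraphs, which Tuza~\cite{Tuza} bounded with the set-pair method of Bollob\'as; see~\cite{NP,FFW,IKLLS} for later work on ground sets of set-pair systems. For matroids and $b=0$, a sufficient set of $p\Gamma$ items is obtained by extracting $\Gamma$ successive cheapest maximal independent sets. This construction is known from sparse connectivity certificates~\cite{NI}, fault-tolerant bases~\cite{BFGM} and fault-tolerant preservers~\cite{DK}. These arguments query entire solutions, which is too expensive for our purpose, since $p$ can be arbitrarily large compared with $s$ and $g$.

F\"uredi's threshold theorem~\cite{Furedi} and the Helly theorem for Hamming balls~\cite{AJS} do give bounds independent of $b$, but they count solutions rather than items. Non-adaptive queries on matroids have also been studied without a budget on the deviations~\cite{MS}. We know of no earlier bound on the number of queries in terms of $s$ and $g$ alone, other than that of~\cite{CGP} for selection.

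\paragraph{Further notation}
We write $X+e$ for $X\cup\{e\}$, $X-e$ for $X\sm\{e\}$, and $c(X)$ for $\sum_{e\in X}c_e$. We set $N(-1,v)=0$, and use the identities $N(u,v)=N(u-1,v)+N(u,v-1)$ and $\sum_{k=0}^{u}N(k,v)=N(u,v+1)$.

\section{Objective uncertainty}\label{sec:OU}

In this section only, solutions may have fewer than $p$ items. Call $I$ \emph{regret-free} if, for every answer $F$, a single solution is optimal for all $D\in\Delta(I,F)$. This implies $\Psi(I)=\Psi([n])$. The quantity bounded in the next lemma is the subject of~\cite{FFW}. We give a proof by Tuza's peeling method for completeness and claim no novelty for it.

\begin{lemma}\label{lem:skewunion}
Under the hypotheses of Theorem~\ref{thm:skew}, $|\bigcup_i A_i|\le N(u,v+1)-1$.
\end{lemma}
\begin{proof}
We use induction on $u$, the case $u=0$ being trivial. Pad each $A_i$ with new items to size $u$. Discard pairs, without changing the union, until each $A_i$ has an item $x_i$ that lies in no other $A_j$. At most $N(u,v)$ pairs remain. Let $A_i'=A_i-x_i$, and keep one index for each distinct set $A'_i$. For kept indices $i<j$ with $x_i\in D_j$, replace $x_i$ in $D_j$ by an item of $A_i'\sm A_j'$. The new pairs satisfy the hypotheses for $u-1$ and $v$. Hence the union has at most $N(u,v)+N(u-1,v+1)-1=N(u,v+1)-1$ items.
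\end{proof}

\begin{proposition}\label{prop:OU}
Let $p,\Gamma\ge1$. Every instance of~\eqref{OU} has a regret-free set of at most $N(p,\Gamma)-1$ items, and some shortest path instances have no smaller one.
\end{proposition}
\begin{proof}
List the pairs $(X,A)$ with $A\subseteq X\in\X$ by non-decreasing label $\bar c(X)+\hat c(X\sm A)$. If $A\cap D=\emptyset$, the label is at least $c_D(X)$, with equality for $A=X\sm D$. So the first pair $(X_D,A_D)$ with $A_D\cap D=\emptyset$ has label $\mathrm{opt}(D)=\min_X c_D(X)$. Take in list order the distinct pairs that arise for $|D|<\Gamma$, each with one such $D$. By Lemma~\ref{lem:skewunion}, the set $I=\bigcup_{|D|<\Gamma}A_D$ has at most $N(p,\Gamma)-1$ items. If $|F|=\Gamma$, the scenario is known. Otherwise $A_F\subseteq I\sm F$, so $c_D(X_F)\le\mathrm{opt}(F)\le\mathrm{opt}(D)$ for all $D\in\Delta(I,F)$.

For the lower bound, consider the sequences $(k_1,\dots,k_d)$ of non-negative integers with $1\le d\le p$ and sum less than $\Gamma$. There are $\sum_{d=1}^pN(d,\Gamma-1)=N(p,\Gamma)-1$ of them. Ordered by prefix, they are the arcs of a tree rooted at the source. We merge its $L$ leaves into the sink. An arc with $d=p$ has as nominal cost its lexicographic rank in $[L]$, the other arcs have nominal cost $0$, and all deviations equal $L+1$. Add a direct arc from source to sink with cost $L+1$ and no deviation.

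Given $e=(k_1,\dots,k_d)$, let $D$ consist of the arcs $(k_1,\dots,k_{i-1},k)$ with $i\le d$ and $k<k_i$, so that $|D|<\Gamma$. The only optimal path for $D$ ends with $(k_1,\dots,k_d,0,\dots,0)$, and it is not optimal for $D+e$. Thus $e$ must be queried.
\end{proof}

For $p=1$, we recover the $\Gamma$ queries of~\cite{CGP}.

\section{Constraint uncertainty}\label{sec:CU}

We first rewrite $\Phi$ in terms of $s$ and $g$ (Section~\ref{sec:basic}). We then prove the general upper bound (Section~\ref{sec:upper}) and give lower bounds (Section~\ref{sec:lower}).

\subsection{Additional definitions and basic properties}\label{sec:basic}

We say that $X$ is \emph{near} $F$ if $|X\sm F|<s$ and $|F\sm X|<g$, and \emph{far from} $F$ otherwise. The next lemma shows that a solution is safe in exactly two situations: $s$ of its items are known to work, or $g$ items outside it are known to fail.

\begin{lemma}\label{lem:phi}
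For every $I\subseteq[n]$,
\begin{equation}\label{eq:phi}
\Phi(I)=\max_{F\subseteq I}\ \min_{X\in\X}\{c(X)\mid X\cap I\text{ is far from }F\}.
\end{equation}
\end{lemma}
\begin{proof}
If $|F|\le\Gamma$, the maximum of $|X\cap D|$ over $\Delta(I,F)$ is
\[
|X\cap F|+\min\{|X\sm I|,\ \Gamma-|F|\}=\min\{p-|(X\cap I)\sm F|,\ \Gamma-|F\sm X|\}.
\]
This is at most $b$ if and only if $X\cap I$ is far from $F$. If $|F|>\Gamma$, take $F'\subset F$ of size $\Gamma$. Any $X$ that is feasible for the answer $F'$ has $|F\sm X|\ge|F'\sm X|\ge g$. Hence these sets $F$ do not increase the maximum.
\end{proof}

In particular, $\Phi$ is non-increasing under inclusion. From now on we use $\Phi$ only through~\eqref{eq:phi}, which depends on $(\X,c,s,g)$ alone. Replacing $F$ by $I\sm F$ in this formula gives a symmetry that we call \emph{duality}.

\begin{observation}\label{obs:dual}
Replacing every solution by its complement, replacing $c$ by $-c$, and exchanging $s$ and $g$ subtracts $c([n])$ from every value $\Phi(I)$.
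\end{observation}

Applying~\eqref{eq:phi} to $I$ and to the sets $I-e$ gives the following.

\begin{observation}\label{obs:witness}
Let $I\neq\emptyset$ be irredundant, so that $\Phi(I)$ is finite, and let $\Y=\{X\in\X\mid c(X)\le\Phi(I)\}$. For each $F\subseteq I$, there is $X\in\Y$ such that $X\cap I$ is far from $F$. For each $e\in I$, there is a partition $(G_e,F_e)$ of $I-e$ such that
\begin{equation}\label{eq:witness}
|X\cap G_e|<s\quad\text{and}\quad|F_e\sm X|<g\qquad\text{for all }X\in\Y.
\end{equation}
\end{observation}

\subsection{Upper bound for the general case}\label{sec:upper}

The sets $X\cap I$ have different sizes, so we need a version of F\"uredi's theorem~\cite{Furedi} that makes no assumption on sizes. Its proof applies the exterior product argument of Lov\'asz~\cite{Lovasz} to spaces of truncated polynomials.

\begin{lemma}\label{lem:pairs}
Let $u\ge1$ and $v\ge0$. Let $(A_i,D_i)$, $i\in[m]$, be pairs of finite sets with $|A_i\sm D_i|\ge u$. Suppose that $|A_i\sm D_j|<u$ and $|D_j\sm A_i|<v$ whenever $j<i$. Then $m\le N(u,v)$.
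\end{lemma}
\begin{proof}
If $v=0$, then $m\le1$. Otherwise, give the items algebraically independent real values $z_e$. In the ring $R=\mathbb R[t]/(t^{u+v})$, which has dimension $u+v$, let $P_A=\prod_{e\in A}(1+z_et)$. Let $M_{ij}$ be the determinant of the $u+v$ vectors
\[
P_{A_i},\ tP_{A_i},\ \dots,\ t^{v-1}P_{A_i},\qquad P_{D_j},\ tP_{D_j},\ \dots,\ t^{u-1}P_{D_j}.
\]
For $j<i$, the identity $P_{D_j\sm A_i}P_{A_i}=P_{A_i\sm D_j}P_{D_j}$ is a nontrivial linear relation between these vectors, so $M_{ij}=0$.

Next, $M_{ii}$ is an integer polynomial in the $z_e$. Substitute $z_e=1$ for $u$ items of $A_i\sm D_i$, and $z_e=0$ elsewhere. Then $P_{A_i}=(1+t)^u$ and $P_{D_i}=1$, so the vectors have the distinct degrees $0,\dots,u+v-1$. The polynomial is thus nonzero, and $M_{ii}\ne0$.

Hence $M$ has rank $m$. On the other hand, Laplace expansion along the first $v$ vectors writes $M_{ij}$ as the scalar product of two vectors of dimension $N(u,v)$, one depending only on $i$ and the other only on $j$.
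\end{proof}

We pass from pairs to items by counting first appearances, as in~\cite[Lemma~3.3]{NP}.

\begin{lemma}\label{lem:union}
Let $u,v\ge0$ and $w\ge1$. Suppose that $|A_i\sm D_i|\ge u$ for $i\in[m]$, and that $|A_i\sm D_j|<u$ for $i\ne j$. Suppose also that $|D_j\sm A_i|$ is less than $v$ for $j<i$, and less than $w$ for $j>i$. Then the number of items of $\bigcup_i(A_i\cup D_i)$ outside $A_1\cup D_1$ is at most
\[
N(u-1,v+1)+N(u+1,w-1)-u-w.
\]
\end{lemma}
\begin{proof}
If $u=0$, then $m=1$ and the bound is $0$. Let $u\ge1$. Read the sets in the order $A_1,D_1,A_2,D_2,\dots$, and call an item new in the first set that contains it. For $i\ge2$, let $\alpha_i$ and $\beta_i$ count the new items of $A_i$ and $D_i$. We have $\alpha_i\le|A_i\sm D_1|<u$ and $\beta_i\le|D_i\sm A_1|<w$.

Fix $k\in[u-1]$. Keep the first pair and the pairs with $\alpha_i\ge k$, and delete $k$ new items from $A_i$ in each of the latter. For $j<i$, this lowers $|A_i\sm D_j|$ by exactly $k$ and leaves $D_j\sm A_i$ unchanged. It lowers $|A_i\sm D_i|$ by at most $k$. By Lemma~\ref{lem:pairs}, at most $N(u-k,v)-1$ indices have $\alpha_i\ge k$.

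Now fix $k\in[w-1]$. Keep the first pair and the pairs with $\beta_j\ge k$, and delete $k$ new items from $D_j$ in each of the latter. For $i\le j$, this leaves $A_i\sm D_j$ unchanged and lowers $|D_j\sm A_i|$ by exactly $k$. By Lemma~\ref{lem:pairs} in reverse order, at most $N(u,w-k)-1$ indices have $\beta_j\ge k$.

Summing both estimates over $k$ gives the stated bound on $\sum_{i\ge2}(\alpha_i+\beta_i)$.
\end{proof}

\begin{theorem}\label{thm:general}
In every instance of~\eqref{CU}, every irredundant set has at most $4N(s,g)=4\binom{p+\Gamma-2b}{p-b}$ items. In particular, there is a sufficient set of at most this size.
\end{theorem}
\begin{proof}
Let $I\ne\emptyset$ be irredundant. We use the notation of Observation~\ref{obs:witness}, and replace each $X\in\Y$ by $X\cap I$. We prove that $|I\sm X_0|\le2N(s,g)$ for every $X_0\in\Y$. By duality, this also gives $|X_0|\le2N(g,s)$, and the theorem follows. We distinguish two cases.

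\emph{Case $s\le g$.} For $e\in I$, let $D(e)\subseteq F_e+e$ be inclusion-minimal such that $|X\sm D(e)|<s$ for all $X\in\Y$. By~\eqref{eq:witness}, this set exists and satisfies $|D(e)\sm X|\le g$ for all $X\in\Y$. It contains $e$, for otherwise every $X\in\Y$ would be near $D(e)$. Among these sets, choose a minimal cover $D_1,\dots,D_m$ of $I$, and let $e_i\in D_i$ belong to no other $D_j$.

As $D_i$ is inclusion-minimal, there is $X_i\in\Y$ with $e_i\in X_i$ and $|X_i\sm D_i|=s-1$. Let $A_i=X_i-e_i$. For $j\ne i$, we have $e_i\in X_i\sm D_j$, so
\[
|A_i\sm D_i|=s-1,\qquad|A_i\sm D_j|<s-1,\qquad|D_j\sm A_i|=|D_j\sm X_i|\le g.
\]
Moreover, $|(A_1\cup D_1)\sm X_0|\le|A_1\sm D_1|+|D_1\sm X_0|<s+g$. Lemma~\ref{lem:union} with $u=s-1$ and $v=w=g+1$ gives
\[
|I\sm X_0|\le N(s-2,g+2)+N(s,g)\le2N(s,g),
\]
where the last step uses $s\le g$.

\emph{Case $s>g$.} Call $F\subseteq I$ admissible if $|F\sm X|<g$ for all $X\in\Y$. The empty set is admissible. For each admissible $F$, the family $\Y$ has a member $X$ with $|X\sm F|\ge s$. Let $A_1,\dots,A_m$ be a minimal subfamily of $\Y$ with this property, sorted by non-decreasing size, and let $J=\bigcup_iA_i$. For every $F\subseteq J$, admissible or not, some $X\cap J$ with $X\in\Y$ is far from $F$. Hence $\Phi(J)\le\Phi(I)$, and $J=I$.

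By minimality of the subfamily, there are admissible sets $D_j$ with $|A_j\sm D_j|\ge s$ and $|A_i\sm D_j|<s$ for $i\ne j$. Admissibility gives $|D_j\sm A_i|<g$ for all $i,j$. For $j<i$, the ordering saves one more unit:
\[
|D_j\sm A_i|=|A_i\sm D_j|+|D_j|-|A_i|\le s-1+|D_j|-|A_j|\le g-2,
\]
because $|D_j|-|A_j|=|D_j\sm A_j|-|A_j\sm D_j|\le g-1-s$. Furthermore, $|D_1\sm X_0|\le g-1$, and~\eqref{eq:witness} for any $e$ gives $|A_1\sm X_0|\le|A_1\cap G_e|+1+|F_e\sm X_0|\le s+g-1$. Lemma~\ref{lem:union} with $u=s$, $v=g-1$ and $w=g$ yields
\[
|I\sm X_0|\le N(s-1,g)+N(s+1,g-1)+g-2\le2N(s,g),
\]
since $g\le N(s,g-1)$ and, for $s>g$, $N(s+1,g-1)\le N(s,g)$.
\end{proof}

\begin{corollary}\label{cor:xp}
Suppose that $\I$ is closed under taking subsets and has a polynomial membership test. Suppose also that linear optimization over $\X$, with one additional bound on $|X\cap A|$ for a given set $A$, is polynomial. Then~\eqref{CU} is solvable in polynomial time for fixed $s$ and $g$, even if $p$, $\Gamma$ and $b$ are unbounded.
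\end{corollary}
\begin{proof}
Enumerate the sets $I\in\I$ with $|I|\le4N(s,g)$. By~\eqref{eq:phi}, each is evaluated by solving $2^{|I|+1}$ such optimization problems.
\end{proof}

Fixing $g$ alone is not enough, since the reduction in~\cite[Proposition~5]{CGP} for knapsack query sets has $g=1$.

\subsection{Lower bounds for the general case}\label{sec:lower}

If $s=1$ or $g=1$, selection already needs $s+g-1=N(s,g)-1$ queries. For the other values, we start from the construction of Erd\H{o}s, Lov\'asz and Tuza that attaches private items to the edges of a complete hypergraph, see~\cite{Tuza,NP}. Part~1 below is a direct use of it.

\begin{proposition}\label{prop:lower}
Let $s,g\ge2$. Each of the following holds for some instance of~\eqref{CU} with $c=0$.
\begin{enumerate}
\item Some irredundant set has at least $\frac29N(s,g)$ items. Here $b$ is arbitrary if $s\ge g$, and any large enough integer otherwise.
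\item Every sufficient set has at least $N(s,g)/(4g)$ items. Here $b$ is arbitrary.
\item Every sufficient set has at least $N(s-1,g-1)\ge\frac{sg}{(s+g)^2}N(s,g)$ items. Here $b$ is any integer with $b\ge N(s-1,g-1)-1$.
\end{enumerate}
\end{proposition}
\begin{proof}
We can raise $b$ with $s$ and $g$ fixed by adding a new item to all solutions. Querying this item is useless, since the adversary can put it in $F$. It is thus enough to treat one value of $b$, the smallest claimed, in each part.

Let $\rho=g/(s+g)$, so that $N(s,g-1)=\rho N(s,g)$. A random $(g-1)$-subset of $s+g-1$ points avoids $j$ given points with probability at least $1-j\rho$. Hence
\begin{equation}\label{eq:rho}
N(s-j,g-1)\ge\rho(1-j\rho)N(s,g)\qquad(0\le j\le s).
\end{equation}
For Parts~1 and~2, let $b=0$, $k\in[s-1]$ and $a=s-k$. Take a set $Y$ of $a+r$ items. For each $a$-subset $A$ of $Y$, create a solution $A\cup Q_A$, where the $Q_A$ are disjoint sets of $k$ new items. Every set $D$ of at most $r$ items is disjoint from some solution. Indeed, if $|D\cap Y|=r-j$, then $N(a,j)\ge j+1$ sets $A$ avoid $D$, while $D$ meets at most $j$ sets $Q_A$.

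\emph{Part 1.} Let $s\ge g$ and $r=g-1$. Add a solution $Z$ made of $s$ new items, and let $I=[n]\sm Z$. If $F\subseteq I$ has at least $g$ items, then $Z\cap I$ is far from it. Otherwise, some solution lies in $I\sm F$. So $\Phi(I)=0$. If $J\subseteq I$ misses an item of some $Q_A$, the answer $F=J\cap(Y\sm A)$ shows that $\Phi(J)=+\infty$. An irredundant subset of $I$ of value $0$ therefore has at least $kN(s-k,g-1)\ge k\rho(1-k\rho)N(s,g)$ items. As $\rho\le\frac12$, the choice $k=\lceil1/(3\rho)\rceil\le s-1$ gives $k\rho\in[\frac13,\frac23]$, and the bound follows. The dual instance has tolerance $n-s-g\ge0$ and settles the case where the two parameters are exchanged.

\emph{Part 2.} Let $r=g$, so that $\Phi([n])=0$. If $\Phi(I)=0$, each of the $N(s-k+1,g-1)$ subsets of $Y$ of size $g-1$ is avoided by a solution contained in $I$. A solution avoids exactly $g$ of them. By~\eqref{eq:rho},
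\[
|I|\ge k\rho\,(1-(k-1)\rho)\,N(s,g)/g,
\]
and we take $k=\lceil1/(2\rho)\rceil\le s-1$.

\emph{Part 3.} Let $a=s-1$, $r=g-1$ and $|Y|=a+r$. For each $a$-subset $A$ of $Y$, create two items $e_A,f_A$ and the solution
\[
X_A=A\cup T_A,\qquad T_A=\{e_A\}\cup\{f_{A'}\mid A'\ne A\}.
\]
Then $b=p-s=N(a,r)-1$. We claim that $\Phi([n])=0$. Otherwise, some $D$ satisfies $|X_A\sm D|\le a$ and $|D\sm X_A|\le r$ for all $A$. The first inequality shows that $A\cap D=\emptyset$ implies $T_A\subseteq D$. The second shows that $Y\sm A\subseteq D$ implies $D\sm Y\subseteq T_A$. Each of the following cases gives a contradiction.
\begin{itemize}
\item If $|D\cap Y|=r-j$ with $j\ge1$, at least $j+1$ sets $A$ avoid $D$. So $D$ contains their items $e_A$, and all items $f_{A'}$. For one such $A$, the set $D\sm X_A$ contains $D\cap Y$, $f_A$ and $j$ items $e_{A'}$, which makes $r+1$ items.
\item If $|D\cap Y|=r+j$ with $j\ge1$, at least $j+1$ sets $A$ contain $Y\sm D$. So $D$ contains none of their items $f_A$, and no item $e_{A'}$. For one such $A$, the set $X_A\sm D$ contains $Y\sm D$, $e_A$ and $j$ items $f_{A'}$, which makes $a+1$ items.
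\item If $|D\cap Y|=r$, then $D\sm Y=T_A$ for $A=Y\sm D$. For $A'$ with $|A\cap A'|=a-1$, the set $X_{A'}\sm D$ contains $A\cap A'$, $e_{A'}$ and $f_A$, which makes $a+1$ items.
\end{itemize}
Now suppose that $I$ contains neither $e_A$ nor $f_A$. Let $F$ consist of the queried items of $Y\sm A$ and all queried items $f_{A'}$. For every $A'$,
\[
(X_{A'}\cap I)\sm F\subseteq(A\cap A')+e_{A'},\qquad F\sm X_{A'}\subseteq(Y\sm(A\cup A'))+f_{A'}.
\]
The left-hand sides have at most $a$ and $r$ items, also for $A'=A$ because $e_A,f_A\notin I$. Thus $\Phi(I)=+\infty$. A sufficient set must therefore meet all $N(a,r)$ pairs $\{e_A,f_A\}$.
\end{proof}

\section{Matroid feasibility sets}\label{sec:matroid}

In this section, $\X$ is the set of bases of a matroid of rank $p$ on $n\ge2$ items. This covers selection and spanning trees. Duality now amounts to passing to the dual matroid. We define two operators that shrink a query set, use them to bound irredundant sets, and then turn them into an algorithm.

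\subsection{Additional definitions and basic properties}

\begin{assumption}\label{ass:generic}
The differences $c_i-c_j$, over ordered pairs $i\ne j$, are all distinct.
\end{assumption}

This loses no generality. Irredundance is defined by finitely many strict inequalities, so it survives small perturbations. For the algorithm, we take integer costs and add $2^{-i}$ to $c_i$. Each finite original value $\Phi(I)$ is the floor of the new one, so a set that is sufficient for the new costs is sufficient for the original costs.

The positive differences cut $(0,\infty)$ into $K=\binom n2+1$ open intervals. Pick one point in each, $\lambda_1<\dots<\lambda_K$. For $D\subseteq[n]$, give weight $c_e+\lambda_k$ to the items $e\in D$ and weight $c_e$ to the others. These weights are distinct, so there is a unique lightest basis $B_k(D)$. By the greedy algorithm, $B_1(D)$ is the cheapest basis $B^\circ$, and $B_K(D)$ minimizes $|B\cap D|$. From $k-1$ to $k$, at most one pair of items changes order, so $B_k(D)$ differs from $B_{k-1}(D)$ by at most one exchange. The next fact is classical, see~\cite{GT}.

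\begin{observation}\label{obs:lagr}
Suppose that some basis satisfies $|B\cap D|\le h$, with $h$ an integer. If $k$ is the smallest index such that $B_k(D)$ does, then $B_k(D)$ is a cheapest such basis.
\end{observation}
\begin{proof}
This is clear for $k=1$. Otherwise $|B_k(D)\cap D|=h$, and every such basis $B$ has $c(B)\ge c(B_k(D))+\lambda_k(h-|B\cap D|)\ge c(B_k(D))$.
\end{proof}

For $A\subseteq[n]$, define
\[
\inn_k(A)=A\cap B_k([n]\sm A),\qquad\out_k(A)=A\sm B_k(A).
\]
These are the items of $A$ that are selected when $A$ is favored by $\lambda_k$, and those that are rejected when $A$ is penalized by $\lambda_k$. Given $I$, we extract disjoint layers
\[
S_j=\inn_k\bigl(I\sm(S_1\cup\dots\cup S_{j-1})\bigr),\qquad T_j=\out_k\bigl(I\sm(T_1\cup\dots\cup T_{j-1})\bigr),
\]
and set
\[
\In_k(I)=S_1\cup\dots\cup S_g,\qquad\Out_k(I)=T_1\cup\dots\cup T_s.
\]
The complement of $B_k(A)$ is the basis $B_k([n]\sm A)$ of the dual matroid with costs $-c$. Duality thus exchanges $\inn_k$ with $\out_k$, and $\In_k$ with $\Out_k$. In the next two lemmas, we therefore prove only the first statement.

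\begin{lemma}\label{lem:size}
Let $k\ge2$. If $|\inn_{k-1}(A)|<s$, then $|\In_k(I)\cap A|\le g(s-1)+1$. If $|\out_{k-1}(A)|<g$, then $|\Out_k(I)\cap A|\le s(g-1)+1$.
\end{lemma}
\begin{proof}
An item $e$ of a set $U$ belongs to $\inn_k(U)$ if and only if it is not spanned by
\[
\{f\in U\mid c_f<c_e\}\cup\{f\in[n]\mid c_f+\lambda_k<c_e\}.
\]
This has two consequences. First, $\inn_k(S)=S$ for every subset $S$ of a layer. Second, $\inn_k(U)\subseteq\inn_{k-1}(U)+v$ for all $U$, where $v$ is the more expensive item of the unique pair whose cost difference lies between $\lambda_{k-1}$ and $\lambda_k$.

Moreover, $|\inn_{k-1}(U)|$ is non-decreasing in $U$. Indeed, adding an item to $U$ lowers its weight, so the lightest basis either stays the same or takes this item in exchange for one other. For $S=S_j\cap A$, we obtain
\[
|S-v|\le|\inn_{k-1}(S)|\le|\inn_{k-1}(A)|\le s-1.
\]
Summing over the $g$ layers gives the result.
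\end{proof}

The next lemma is the key step. It shows that a basis that uses a discarded item is safe for another reason.

\begin{lemma}\label{lem:exchange}
Let $\ell\le k$ and $B=B_\ell(D)$. If $B\sm D$ contains an item of $I\sm\In_k(I)$, then $D\sm B$ contains $g$ items of $\In_k(I)$. If $D\sm B$ contains an item of $I\sm\Out_k(I)$, then $B\sm D$ contains $s$ items of $\Out_k(I)$.
\end{lemma}
\begin{proof}
Let $e\in B\sm D$ belong to $I\sm\In_k(I)$. Fix $j\in[g]$, and let $A=I\sm(S_1\cup\dots\cup S_{j-1})$ and $B'=B_k([n]\sm A)$. As $e\in A\sm B'$, the item $e$ is spanned by the items of $B'$ that are lighter than $e$ in the weights defining $B'$. Since $B-e$ does not span $e$, one of these items, $f$, is not spanned by $B-e$. Then $f\notin B$, and $B-e+f$ is a basis.

By optimality of $B$, the item $f$ is heavier than $e$ in the weights defining $B$. In particular, $c_f+\lambda_k\ge c_f+\lambda_\ell>c_e$. As $f$ is lighter than $e$ in the weights defining $B'$, we must have $f\in A$ and $c_f<c_e$. The former gives $f\in S_j$, and the latter forces $f\in D$. So each of the $g$ layers meets $D\sm B$.
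\end{proof}

\subsection{Size of irredundant sets}

\begin{theorem}\label{thm:matroid}
If $\X$ is the set of bases of a matroid, every irredundant set has at most $2sg=2(p-b)(\Gamma-b)$ items.
\end{theorem}
\begin{proof}
Let $I\ne\emptyset$ be irredundant, with $\Y$, $G_e$ and $F_e$ as in Observation~\ref{obs:witness}. Note that $B^\circ\in\Y$. For $e\in I$, some $B\in\Y$ has $B\cap I$ far from $F_e$. By~\eqref{eq:witness}, this means that $|B\cap(G_e+e)|\ge s$. Let $k(e)$ be the smallest index with $|\inn_{k(e)}(G_e+e)|\ge s$, and let $B^e=B_{k(e)}([n]\sm(G_e+e))$. Observation~\ref{obs:lagr} with $h=p-s$ gives $B^e\in\Y$. Then~\eqref{eq:witness} gives $e\in B^e$.

Let $e_1$ maximize $k(e)$, and let $k=k(e_1)$. If some $e\in I$ were outside $\In_k(I)$, Lemma~\ref{lem:exchange} would give $|F_e\sm B^e|\ge g$, contradicting~\eqref{eq:witness}. Hence $\In_k(I)=I$. If $k\ge2$, Lemma~\ref{lem:size} with $A=G_{e_1}+e_1$ yields $|G_{e_1}|\le g(s-1)$. If $k=1$, then $I\subseteq B^\circ$, and the same bound follows from~\eqref{eq:witness}. By duality, some $e_2\in I$ has $|F_{e_2}|\le s(g-1)$.

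The items of $I$ outside $G_{e_1}\cup F_{e_2}\cup\{e_1,e_2\}$ lie in $F_{e_1}\cap G_{e_2}$. By~\eqref{eq:witness}, this set has at most $s-1$ items in $B^\circ$ and at most $g-1$ items outside. Overall,
\[
|I|\le g(s-1)+s(g-1)+2+(s-1)+(g-1)=2sg.\qedhere
\]
\end{proof}

The bound is tight within a factor of two. When only feasibility is at stake, we obtain the exact value for spanning trees.

\begin{proposition}\label{prop:sg}
For all $s,g\ge1$ and $b\ge0$, there is a spanning tree instance with $c=0$ in which every sufficient set has at least $sg$ items. Conversely, if $c=0$ and the matroid is representable over some field, every irredundant set has at most $sg$ items.
\end{proposition}
\begin{proof}
Consider a path made of $b$ bridges and $s$ bundles of $g+1$ parallel edges. To force $b+1$ failures into every spanning tree, the adversary must destroy $b+1$ links of the path, including a bundle. This takes more than $b+g=\Gamma$ failures, so $\Phi([n])=0$. If $I$ has fewer than $g$ edges in some bundle, let $F$ consist of these edges and the queried bridges. Then $B\cap I$ is near $F$ for every tree $B$, and $\Phi(I)=+\infty$.

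For the converse, let $I\ne\emptyset$ be irredundant. Now $\Y$ contains all bases. By Observation~\ref{obs:witness} applied to the answers $F_e$ and $F_e+e$, adding $e$ to $G_e$ raises its rank from $s-1$ to $s$, and adding $e$ to $F_e$ raises its dual rank from $g-1$ to $g$. Over a large enough field, represent the truncation of the matroid to rank $s$ by vectors $u_e$ of dimension $s$, and the truncation of its dual to rank $g$ by vectors $w_e$ of dimension $g$. Some linear form $x_e$ vanishes on the vectors $u_f$ with $f\in G_e$, but not on $u_e$. Some linear form $y_e$ vanishes on the vectors $w_f$ with $f\in F_e$, but not on $w_e$. For $e,f\in I$, we get $x_e(u_f)y_e(w_f)\ne0$ if and only if $e=f$. The tensors $u_e\otimes w_e$, $e\in I$, are thus linearly independent, and $|I|\le sg$.
\end{proof}

\subsection{A polynomial-time algorithm}

The obvious way to find a small sufficient set is to delete items from $[n]$ as long as $\Phi$ does not change. However, computing $\Phi([n])$ is NP-hard: for spanning trees and $b=0$, it is the problem of the $\Gamma$ most vital edges~\cite{FS}. Algorithm~\ref{algo} never evaluates $\Phi$. It alternates the two operators until they agree, in the spirit of matroid kernels~\cite{Fleiner}. If the resulting set is still large, this proves that the penalty $\lambda_k$ can safely be lowered.

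\begin{algorithm}[ht]
\caption{Sufficient query set for matroid bases}\label{algo}
$I\leftarrow[n]$\;
\For{$k=K,K-1,\dots,2$}{
  \Repeat{$I$ is unchanged}{$I\leftarrow\Out_k(\In_k(I))$\;}
  \lIf{$|I|\le2sg$}{\Return $I$}
}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Algorithm~\ref{algo} returns a sufficient set of at most $g\min\{p,2s\}$ items, using $O(n^3)$ calls to the greedy algorithm.
\end{theorem}
\begin{proof}
The inner loop runs at most $n+K$ times in total. Each run needs $O(n)$ layers, since we can stop at the first empty one. When this loop ends, $I=\In_k(I)=\Out_k(I)$. In particular, $I$ is a union of $g$ independent sets, so $|I|\le gp$. Suppose moreover that $B_{k-1}(D)$ is near $D$ for some $D$. This means that $|\inn_{k-1}([n]\sm D)|<s$ and $|\out_{k-1}(D)|<g$, so Lemma~\ref{lem:size} gives
\begin{equation}\label{eq:stop}
|I|=|I\sm D|+|I\cap D|\le g(s-1)+s(g-1)+2\le2sg.
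\end{equation}
If $\Phi([n])=+\infty$, every set is sufficient, and all bases are near some common set $D$. The algorithm then stops at $k=K$ by~\eqref{eq:stop}.

Assume now that $\Phi([n])$ is finite. A basis $B$ is far from $D$ if and only if $|B\cap D|\le\max\{p-s,|D|-g\}$. Let $k(D)$ be the smallest index such that $B_{k(D)}(D)$ is far from $D$, and denote this basis by $B(D)$. By Lemma~\ref{lem:phi} and Observation~\ref{obs:lagr}, it exists and costs at most $\Phi([n])$. Let $k^*=\max_Dk(D)$. We have $k^*\ge2$, since $B_1(B^\circ)=B^\circ$ is near itself. By~\eqref{eq:stop}, the algorithm stops at the latest when $k=k^*$. So it only uses indices $k\ge k^*$.

It remains to prove the following invariant, which implies that $I$ is sufficient: \emph{for every $F\subseteq I$, there is $D\subseteq[n]$ with $D\cap I=F$ such that $B(D)\cap I$ is far from $F$.} It holds for $I=[n]$. Suppose that it holds for $I$, and let $k\ge k^*$.
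\begin{itemize}
\item Let $J=\In_k(I)$ and $F\subseteq J$. Take the set $D$ given by the invariant for $F$, and let $B=B(D)$. If $B$ avoids $I\sm J$, then $B\cap J=B\cap I$ is far from $F$. Otherwise, $B\sm D$ contains an item of $I\sm J$, and Lemma~\ref{lem:exchange} gives $|F\sm B|\ge g$.
\item Let $J=\Out_k(I)$ and $F\subseteq J$. Take the set $D$ given by the invariant for $F\cup(I\sm J)$, and let $B=B(D)$. If $B$ contains $I\sm J$, removing these items from $B\cap I$ and $D\cap I$ changes neither set difference. Otherwise, $D\sm B$ contains an item of $I\sm J$, and Lemma~\ref{lem:exchange} gives $|(B\cap J)\sm F|\ge s$.
\end{itemize}
In all cases, $D\cap J=F$ and $B\cap J$ is far from $F$, so the invariant holds for $J$.
\end{proof}

Once the answers are known, a cheapest safe basis is found by applying Observation~\ref{obs:lagr} twice, once for each way of being far. We close with the consequence for selection query sets. Its second part uses the standard link between Hamiltonian cycles and $2$-edge-connected subgraphs, see~\cite{BFGM}.

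\begin{corollary}\label{cor:sel}
For matroid bases and $\I=\I^{SEL}$, an optimal query set for~\eqref{CU} can be found in polynomial time whenever $q\ge g\min\{p,2s\}$. For every fixed $\varepsilon>0$ and $b\ge0$, this becomes NP-hard if we only assume $q\ge(1-\varepsilon)g\min\{p,2s\}$, even for spanning trees.
\end{corollary}
\begin{proof}
A sufficient set of at most $q$ items is optimal, so the first claim follows from Theorem~\ref{thm:algo}. For the second, let $H$ be a $3$-connected cubic graph on $m$ vertices. Deciding whether $H$ is Hamiltonian is NP-complete~\cite{GJT}. Attach to $H$ a path made of $b$ bridges and $r$ bundles of three parallel edges. Let $c=0$, $g=2$ and $q=m+2r$, so that $s=m-1+r$.

Suppose that a bundle or a cut of $H$ has at most one queried edge. Letting this edge and the queried bridges fail shows that $\Phi(I)=+\infty$. Otherwise, $\Phi(I)=0$. Indeed, if $F$ has at most one edge that is not a bridge, some tree has $s$ edges in $I\sm F$. If it has two, some tree avoids both.

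The optimal value is thus $0$ if and only if $H$ has a $2$-edge-connected spanning subgraph with at most $m$ edges, that is, a Hamiltonian cycle. In that case, the cycle can be read from any optimal query set. Finally, $q\ge(1-\varepsilon)gp$ for $r=\lceil(m+b)/\varepsilon\rceil$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For selection under constraint uncertainty, Chen, Goerigk and Poss found that the number of queries needed depends only on $s=p-b$ and $g=\Gamma-b$. We showed that a bound in terms of these two parameters holds for every feasibility set and every query set. The largest possible number of useful queries is $\Theta\bigl(\binom{s+g}{s}\bigr)$ in general and $\Theta(sg)$ for matroids. For matroids, $O(sg)$ queries that are as good as perfect information can be found in polynomial time.

Two gaps remain. For matroids with arbitrary costs, we do not know whether $2sg$ can be replaced by $sg$. For general feasibility sets, the worst-case size of a \emph{smallest} sufficient set is determined up to a constant factor when $g$ is bounded, and when $s/g$ is bounded above and below and $b$ is large. In the other cases, our bounds on it may differ by a factor of up to $16g$.

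\end{document}
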